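# Worst-Case Bursts of Invariant-Prior Adaptive Control: Matching Orders of Growth for Fully Actuated Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

The invariant-prior estimator (IPE) of Lazar (2026) has an input-to-state stable estimation error under any feedback law, with gains that are polynomial in its memory $\tau$. We show that no polynomial bound holds for the plant state, and we determine what holds instead. We consider certainty-equivalence deadbeat control of a fully actuated linear plant of fixed dimension $n\ge2$, with a known input matrix and a prior centered at the true plant. As $\tau\to\infty$, disturbances of any fixed amplitude $\kappa\in(0,1)$ give a worst-case state peak of $\exp(\Theta(\sqrt\tau\log^2\tau))$. For disturbances bounded by $\kappa\sqrt{1+\|x\|^2}$, the class covered by the estimator's guarantee, the peak is $\exp(\Theta(\kappa^2\tau))$. Both results hold for every fixed prior covariance. In the first case the cause is the normalization of the regressor, since without it the peak is polynomial in $\tau$. With input constraints and a long enough memory, the IPE can lose control of an open-loop unstable plant that the non-adaptive controller keeps within distance $\kappa$ of the origin.

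## 1. Introduction

An adaptive controller needs a long memory to average noise and to retain what it has learned. A long memory also gives small disturbances time to move the estimate along weakly excited directions. Back-to-the-prior forgetting (Van Vaerenbergh et al., 2012; Chiuso et al., 2026) limits this drift by pulling the estimate and its covariance toward a prior. Lazar (2026) combined it with regressor normalization in an adaptive generalized Koopman (GeKo) predictive controller. He proved that the estimation error is input-to-state stable (ISS) without excitation. If the prior mean is exact, normalized residuals of size $\kappa$ cause an error of order at most $\kappa\sqrt\tau$, where $\tau$ is the memory in samples. Closed-loop guarantees were left open.

Parameter drift and bursting are classical phenomena (Egardt, 1979; Anderson, 1985), and they also occur with leakage (Hsu and Costa, 1987). Tsakalis (1997) derived lower bounds on the worst-case performance of a broad class of estimators without excitation. Closest to our constructions, Xu and Li (2019) showed that arbitrarily small disturbances make the output-to-disturbance energy ratio of a scalar least squares regulator without forgetting unbounded. On the positive side, normalization with leakage or projection gives bounded signals (Ioannou and Sun, 1996). The ideal projection algorithm on a compact parameter set gives linear-like bounds (Miller and Shahab, 2019), and the optimal peak for a scalar plant with interval uncertainty is known exactly (Ho, 2026). Chen and Hazan (2021) proved lower bounds that are exponential in the dimension of an unknown plant. None of these results determines how the peak grows with the memory of a forgetting estimator.

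In this paper we answer that question for the IPE in a setting that favors the controller. The plant is linear and fully actuated, its input matrix is known, its state is measured exactly, and the prior mean is the true plant. The dimension $n\ge2$, the prior covariance and $\kappa\in(0,1)$ are fixed, and $\tau\to\infty$. We make four contributions.

- *(i)* For disturbances bounded by $\kappa$, the logarithm of the worst-case peak under deadbeat control has exact order $\sqrt\tau\log^2\tau$. The leading constants in both bounds are independent of $\kappa$ (Theorem 5).
- *(ii)* For disturbances whose normalized size is bounded by $\kappa$, it has exact order $\kappa^2\tau$ (Theorem 6). Thus the loop is bounded for large $\tau$, but its best bound is exponential in the square of the ISS bound.
- *(iii)* Without normalization, the peak in *(i)* is $O(\tau^{1+n/2})$ (Proposition 7).
- *(iv)* With box constraints on the input and an open-loop unstable plant, the state can diverge. This extends to the full GeKo controller, with a suitably scaled input dictionary and prior (Corollary 10).

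## 2. Preliminaries

Consider the plant
$$x_{k+1}=Ax_k+u_k+w_k,\qquad x_k,u_k,w_k\in\mathbb R^n,\qquad x_0=0. \tag{1}$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for the coordinate vectors. The matrix $A$ is estimated from the regressor $x_k$ and the measurement $x_{k+1}-u_k$. This is an instance of the predictors covered by Lazar (2026, Remark 9). Section 3.1 treats the full GeKo regressor.

### 2.1. The invariant-prior estimator in closed loop

Let $\rho\in(0,1)$ be the persistence factor, and define the *memory* $\tau=1/(1-\rho^2)$. The prior has mean $A$ and covariance $Q\succ0$. Only the ratio of $Q$ to the noise level affects the estimate, so we set the noise level to one. Starting from $\hat A_0=A$ and $P_0=Q$, the IPE is
$$
\begin{aligned}
&\sigma_k^2=1+\|x_k\|^2,\qquad S_k=\sigma_k^2+x_k^{\mathsf T}P_kx_k,\qquad L_k=P_kx_k/S_k,\\
&\hat A_{k+1}=A+\rho\bigl(\hat A_k-A+(x_{k+1}-u_k-\hat A_kx_k)L_k^{\mathsf T}\bigr),\\
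&P_{k+1}=\rho^2\bigl(P_k-S_kL_kL_k^{\mathsf T}\bigr)+Q/\tau .
\end{aligned}\tag{2}
$$
By the Sherman–Morrison formula, $P_k-S_kL_kL_k^{\mathsf T}=(P_k^{-1}+x_kx_k^{\mathsf T}/\sigma_k^2)^{-1}$.

With a zero reference and without input weights or constraints, predictive control of the state gives the deadbeat law $u_k=-\hat A_kx_k$ for every horizon. The innovation then equals $x_{k+1}$. With $E_k=A-\hat A_k$, the closed loop is
$$x_{k+1}=E_kx_k+w_k,\qquad E_{k+1}=\rho\bigl(E_k-x_{k+1}L_k^{\mathsf T}\bigr),\qquad E_0=0, \tag{3}$$
which does not depend on $A$. After an orthogonal change of coordinates, $Q=\operatorname{diag}(r_1,\dots,r_n)$ with $r_1\le\dots\le r_n$. Define
$$\gamma=\sqrt{r_1/\tau},\qquad \ell_k=L_k^{\mathsf T}x_k\in[0,1),\qquad J_k=\|x_{k+1}\|^2/S_k,\qquad V_k^2=\operatorname{tr}(E_kP_k^{-1}E_k^{\mathsf T}).$$

We use two results of Lazar (2026, Lemmas 3 and 4), whose proofs hold for any positive sequence $\sigma_k$. For zero prior offset and zero plant variation, they read
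$$Q/\tau\preceq P_k\preceq Q,\qquad V_{k+1}^2\le\rho^2\bigl(V_k^2-J_k+\|w_k\|^2/\sigma_k^2\bigr). \tag{4}$$
If $\|w_k\|\le\kappa\sigma_k$ for all $k$, then (4) gives $V_k^2\le\kappa^2\tau$. Hence, for all $k$, $k_0$ and $N$,
$$\|E_k\|\le\kappa\sqrt{r_n\tau},\qquad \sum_{i=k_0}^{k_0+N-1}J_i\le\kappa^2(\tau+N). \tag{5}$$

Throughout, $n\ge2$, $Q$ and $\kappa\in(0,1)$ are fixed, and $\tau$ exceeds a threshold that depends only on them. Constants in $O(\cdot)$ also depend only on $n$, $Q$ and $\kappa$.

## 3. The worst-case peak of invariant-prior control

**Definition 1 (Worst-case peaks).** Let $M_{\rm abs}(\tau)$ be the supremum of $\|x_k\|$ over all $k$ and all solutions of (2), (3) with $\|w_k\|\le\kappa$ at all times. Let $M_{\rm rel}(\tau)$ be the same supremum under the constraint $\|w_k\|\le\kappa\sqrt{1+\|x_k\|^2}$.

The second constraint bounds the normalized residual, which is the input in the ISS theorem of Lazar (2026, Theorem 6). It allows model errors that grow with the state. For the static law $u_k=-Ax_k$, the two peaks are $\kappa$ and $\kappa/\sqrt{1-\kappa^2}$.

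The first lemma bounds the rate of learning from both sides.

**Lemma 2 (Covariance and gain bounds).** *For any state sequence, $P_k\succeq(\gamma/2)I$, and $\ell_k\ge\gamma/5$ whenever $\|x_k\|\ge1$. Moreover, let $v$ be a unit vector, $\pi=v^{\mathsf T}P_{k_0}v$ and $\gamma_v^2=v^{\mathsf T}Qv/\tau$. Then*
$$\sum_{k=k_0}^{k_0+N-1}S_k(v^{\mathsf T}L_k)^2\le\pi+N\gamma_v^2,\qquad \sum_{k=k_0}^{k_0+N-1}\sqrt{S_k}\,|v^{\mathsf T}L_k|\le N\gamma_v+\frac{\pi}{2\gamma_v}. \tag{6}$$

**Proof.** Let $p=\gamma/2$. For $r_1\tau\ge1$ we have $P_0\succeq pI$. If $P_k\succeq pI$, then $\|x_k\|\le\sigma_k$ gives
$$\lambda_{\min}(P_{k+1})\ge\frac{\rho^2p}{1+p}+\gamma^2\ge p-\frac p\tau-p^2+\gamma^2\ge p .$$
If $\|x_k\|\ge1$, then $y=x_k^{\mathsf T}P_kx_k/\sigma_k^2\ge\gamma/4$, so that $\ell_k=y/(1+y)\ge\gamma/5$.

Next, (2) gives $v^{\mathsf T}P_{k+1}v\le v^{\mathsf T}P_kv-S_k(v^{\mathsf T}L_k)^2+\gamma_v^2$. Summing yields the first bound in (6). By the Cauchy–Schwarz inequality, the second sum is at most $(N\pi+N^2\gamma_v^2)^{1/2}\le N\gamma_v+\pi/(2\gamma_v)$. ∎

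As in Xu and Li (2019), our lower bounds first hold the state on a small prescribed sequence while the estimate drifts. Here one direction is excited strongly and another only at the level $\tau^{-1/2}$. All states in these constructions lie in $\operatorname{span}(e_1,e_2)$. Only the leading $2\times2$ blocks of $E_k$ and $P_k$ then change, and we display only these blocks.

**Lemma 3 (Drift).** *Let $\chi\in\{0,1\}$ and $k_0=4\lceil\tau/2\rceil+1$. There are disturbances with $\|w_k\|<\kappa$ for which $x_{k_0-1}=0$ and, for any choice of $x_{k_0}=w_{k_0-1}$,*
$$E_{k_0}=-\begin{bmatrix}0&b\\c&0\end{bmatrix},\qquad P_{k_0}=\begin{bmatrix}p&0\\0&q\end{bmatrix},$$
*where*
$$b\ge\frac{\kappa}{48}\sqrt{r_2\tau},\qquad \chi\,\frac{\kappa}{72}\sqrt{\frac{r_1}{r_2}}\le c\le\frac32\chi,\qquad p=O(\gamma).$$
*Furthermore, $\|x_k\|\le\kappa/2$ and $\|E_kx_k\|\le3\kappa/4$ for $k<k_0$.*

**Proof.** Let $m=\lceil\tau/2\rceil$, $\alpha=\kappa/2$ and $\delta=1/(2\sqrt{r_2\tau})$. Prescribe $m$ repetitions of the state cycle
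$$0\ \to\ \delta e_2\ \to\ \alpha e_1\ \to\ \chi\delta e_2\ \to\ 0,$$
and define $w_k=x_{k+1}-E_kx_k$. Every state lies on a coordinate axis. Hence $P_k=\operatorname{diag}(p_k,q_k)$, and $E_k$ has the stated form with entries $b_k,c_k\ge0$. The second transition of each cycle adds $\alpha e_2^{\mathsf T}L_k$ to $b_k$, the third adds $\chi\delta e_1^{\mathsf T}L_k$ to $c_k$, and every transition then multiplies both by $\rho$. Since $\rho^{k_0}\to e^{-1}$, we have $m\rho^{k_0}\ge\tau/6$.

*The entry $b_k$.* By (2) and $q_k\le r_2$,
$$q_{k+1}\ge\rho^2q_k-r_2^2\delta^2+\frac{r_2}{\tau}=\rho^2q_k+\frac{3r_2}{4\tau},$$
so that $q_k\ge3r_2/4$. Thus $r_2\delta/2\le e_2^{\mathsf T}L_k\le r_2\delta$ when $x_k=\delta e_2$. This gives $b_k\delta\le m\alpha r_2\delta^2\le\kappa/8$ and $b_{k_0}\ge(\tau/6)\alpha r_2\delta/2$, which is the stated bound.

*The entry $c_k$.* By (6) with $v=e_1$, $c_k\le\chi\delta\,(k_0\gamma+r_1/(2\gamma))\le3\chi/2$. When $x_k=\alpha e_1$, the bound $p_k\ge\gamma/2$ gives
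$$e_1^{\mathsf T}L_k=\frac{p_k\alpha}{1+\alpha^2+p_k\alpha^2}\ge\frac{\gamma\alpha}3 .$$
Hence $c_{k_0}\ge(\tau/6)\chi\delta\gamma\alpha/3$, which is the stated bound.

*The entry $p_k$.* Let $\nu=\alpha^2/(1+\alpha^2)$ and $G(p)=p/(1+\nu p)+4\gamma^2$. At consecutive visits to $\alpha e_1$ we have $p_{k+4}\le G(p_k)$. The map $G$ is increasing, and $G(p)\le p-4\gamma^2$ for $p\ge\bar p:=3\gamma/\sqrt\nu$. Starting from at most $r_1=\tau\gamma^2$, these values fall to $\bar p$ or below within $\lceil\tau/4\rceil$ cycles and stay there. Thus $p_{k_0}\le\bar p+3\gamma^2=O(\gamma)$.

Finally, the four disturbances of a cycle are $\delta e_2$, $(\alpha+b_k\delta)e_1$, $(\chi\delta+c_k\alpha)e_2$ and $\chi b_k\delta e_1$. The bounds $b_k\delta\le\kappa/8$ and $c_k\alpha\le3\kappa/4$ give $\|w_k\|<\kappa$ and $\|E_kx_k\|\le3\kappa/4$. Since $L_{k_0-1}=0$, the choice of $x_{k_0}$ does not affect $E_{k_0}$ or $P_{k_0}$. ∎

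For an upper bound on $M_{\rm abs}$, (5) is not enough, since it allows the state to grow for order $\tau$ steps. We use in addition that $E_k$ is updated along the next state. Such updates leave the Krylov spaces generated by that state unchanged, a fact that underlies the finite termination of Broyden's method (Gay, 1979). Here it constrains the volumes spanned by consecutive states. Recall that $\|v_1\wedge\dots\wedge v_j\|$ is the volume spanned by $v_1,\dots,v_j$.

**Lemma 4 (Volumes of consecutive states).** *Let $\|w_k\|\le\kappa$ for all $k$. Let $N\ge2$, $R\ge1$, $h=(n+1)(N+n+3)\log\tau$ and $\eta=e^h/R$. Suppose that, for some $k_0$, the vectors $\bar x_k=x_{k_0+k}/R$ satisfy $1\le\|\bar x_k\|\le\tau^{k+1}$ for $0\le k\le N+n$. For $0\le k\le N$, define*
$$\Delta_0(k)=1,\qquad \Delta_j(k)=\|\bar x_k\wedge\dots\wedge\bar x_{k+j-1}\|,\quad 1\le j\le n+1,$$
*so that $\Delta_j(k)\le e^h$ and $\Delta_{n+1}(k)=0$. Then, for $1\le j\le n$ and $0\le k<N$,*
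$$\Delta_j(k+1)\le\tau^n\Delta_j(k)+\eta, \tag{7}$$
*and, if also $k\ge1$,*
$$\Delta_j(k+1)\Delta_j(k-1)\le\Bigl(1-\frac\gamma6\Bigr)\Delta_j(k)^2+\tau^n\Delta_{j-1}(k)\Delta_{j+1}(k-1)+2\eta e^h. \tag{8}$$

**Proof.** Shift the time index so that $k_0=0$, and let $F=E_k$. By (5), $\|F\|\le\tau$. By (3),
$$E_{k+i}=\rho^iF-\sum_{l=1}^i\rho^{i-l+1}x_{k+l}L_{k+l-1}^{\mathsf T}.$$
Applying this to $\bar x_{k+i}$ gives, for $0\le i<n$,
$$F\bar x_{k+i}=f_i-\rho^{-i}w_{k+i}/R,\qquad f_i\in\rho^{-i}\bar x_{k+i+1}+\operatorname{span}(\bar x_{k+1},\dots,\bar x_{k+i}).$$
For $k\ge1$, (3) also gives
$$F\bar x_{k-1}=f_{-1}-\rho w_{k-1}/R,\qquad f_{-1}=\rho(1-\ell_{k-1})\bar x_k .$$
Write $\omega_k=\bar x_k\wedge\dots\wedge\bar x_{k+j-1}$. Since these relations are triangular,
$$f_0\wedge\dots\wedge f_{j-1}=\rho^{-j(j-1)/2}\omega_{k+1},\qquad f_{-1}\wedge\dots\wedge f_{j-2}=\rho^{1-(j-1)(j-2)/2}(1-\ell_{k-1})\,\omega_k .$$

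Each $f_i$ is within $2/R$ of $F\bar x_{k+i}$, and both have norm at most $\tau^{N+n+3}$. Replacing the factors one at a time therefore changes either product by at most $2n\tau^{(n-1)(N+n+3)}/R\le\eta$. By Lemma 2, $\rho^{-n^2}(1-\ell_{k-1})\le1-\gamma/6$. Let $\hat F$ be the $j$-th exterior power of $F$, so that $\|\hat F\|\le\tau^n$. We obtain
$$\|\omega_{k+1}\|\le\|\hat F\omega_k\|+\eta,\qquad \|\hat F\omega_{k-1}\|\le(1-\gamma/6)\|\omega_k\|+\eta. \tag{9}$$
The first inequality gives (7).

If $\omega_{k-1}=0$, then (8) is trivial. Otherwise, let $x^\perp$ be the component of $\bar x_{k+j-1}$ orthogonal to $\bar x_{k-1},\dots,\bar x_{k+j-2}$. Its norm is $\Delta_{j+1}(k-1)/\Delta_j(k-1)$. Then $\omega_k=\mu\,\omega_{k-1}+\omega'$ for a scalar $\mu$, where $\omega'=\bar x_k\wedge\dots\wedge\bar x_{k+j-2}\wedge x^\perp$ is orthogonal to $\omega_{k-1}$. Hence
$$|\mu|\le\frac{\Delta_j(k)}{\Delta_j(k-1)},\qquad \|\omega'\|=\frac{\Delta_{j-1}(k)\Delta_{j+1}(k-1)}{\Delta_j(k-1)} .$$
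Insert $\|\hat F\omega_k\|\le|\mu|\,\|\hat F\omega_{k-1}\|+\tau^n\|\omega'\|$ into (9) and multiply by $\Delta_j(k-1)$. This yields (8). ∎

**Theorem 5 (Bounded disturbances).** *For every $n\ge2$ there is a constant $C_n$ such that, for all $Q\succ0$ and $\kappa\in(0,1)$, with $r_1=\lambda_{\min}(Q)$,*
$$\frac1{32}\le\liminf_{\tau\to\infty}\frac{\log M_{\rm abs}(\tau)}{\sqrt{\tau/r_1}\,\log^2\tau}\le\limsup_{\tau\to\infty}\frac{\log M_{\rm abs}(\tau)}{\sqrt{\tau/r_1}\,\log^2\tau}\le C_n .$$

**Proof.** *Lower bound.* Apply Lemma 3 with $\chi=1$. The unit vector
$$v=\frac{\sqrt b\,e_1-\sqrt c\,e_2}{\sqrt{b+c}}$$
is an eigenvector of $E_{k_0}$ with eigenvalue $\lambda_0=\sqrt{bc}$, and $\log\lambda_0\ge\frac14\log\tau-O(1)$. Since $c/b=O(\gamma)$, the quantities in (6) satisfy $\pi\le p+r_2c/b=O(\gamma)$ and $\gamma_v=\gamma(1+O(\gamma))$.

Set $x_{k_0}=\kappa v/2$ and $w_k=0$ for $k\ge k_0$. By (3) and induction, the state remains a multiple of $v$, and
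$$E_{k_0+t}v=\lambda_tv,\qquad x_{k_0+t+1}=\lambda_tx_{k_0+t},\qquad \lambda_{t+1}=\rho(1-\ell_{k_0+t})\lambda_t .$$
Let $N=\lfloor\log\tau/(4\gamma)\rfloor$. Since $\ell_k\le\sqrt{S_k}\,|v^{\mathsf T}L_k|$ for $k\ge k_0$, (6) gives, uniformly in $t\le N$,
$$\sum_{i<t}\ell_{k_0+i}\le\gamma t+O(1),\qquad \sum_{i<t}\ell_{k_0+i}^2=o(1).$$
Now $\rho^N\to1$, and $\log(1-\ell)\ge-\ell-\ell^2$ on $[0,1/2]$. Hence $\log\lambda_t\ge\frac14\log\tau-\gamma t-O(1)$. Summing over $t<N$ yields
$$\log\|x_{k_0+N}\|\ge\frac N4\log\tau-\frac{\gamma N^2}2-O(N)=\frac{1-o(1)}{32}\,\frac{\log^2\tau}{\gamma}.$$

*Upper bound.* Let
$$K=100(n+1)4^n,\qquad N=\lceil K\gamma^{-1}\log\tau\rceil,\qquad R=\exp(\gamma N^2).$$
We show that $M_{\rm abs}\le R\tau^{N+n+1}$, which gives the claim with $C_n=K^2+K$.

Suppose that the state exceeds this bound at some time. Let $k_0-1$ be the last earlier time at which its norm is below $R$. By (5), $\|x_{k+1}\|\le\tau\max(1,\|x_k\|)$, so that $\|x_{k_0+k}\|\le R\tau^{k+1}$ for all $k\ge0$. The bound is therefore exceeded only after time $k_0+N+n$, and Lemma 4 applies.

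Let $\beta_j=4^{j-n-1}/10$. We prove by downward induction on $j=n+1,\dots,1$ that
$$\Delta_j(k)\le\exp(8h-\beta_j\gamma k^2),\qquad 0\le k\le N. \tag{10}$$
This is trivial for $j=n+1$. Assume it holds for $j+1$. Define $T_k=\exp(6h-2\beta_j\gamma k^2)$, and call $k$ *high* if $\Delta_j(k)>T_k$. Only high times need attention, and $k=0$ is not high. The induction hypothesis, $\beta_{j+1}=4\beta_j$ and $\eta=\exp(h-\gamma N^2)$ give, for $1\le k\le N$,
$$\tau^n\Delta_{j-1}(k)\Delta_{j+1}(k-1)\le e^{10h-4\beta_j\gamma(k-1)^2}\le e^{-h}T_k^2,\qquad 2\eta e^h\le e^{-h}T_k^2,\qquad \eta\le T_k/2 .$$
Since $2e^{-h}\le\gamma/15$, (8) implies at every high $k<N$ that
$$\Delta_j(k+1)\Delta_j(k-1)\le(1-\gamma/10)\,\Delta_j(k)^2. \tag{11}$$

Now let $k$ be high, let $k_1<k$ be the last time that is not high, and let $t=k-k_1$. By (7) and $\eta\le T_{k_1+1}/2$, we have $0<\Delta_j(k_1+1)\le2\tau^n\Delta_j(k_1)$. Thus the first increment of $\log\Delta_j$ on $[k_1,k]$ is at most $\log(2\tau^n)$. By (11), each further increment is smaller than the preceding one by at least $\gamma/10$. Using $2\beta_j\le1/20$, we obtain
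$$
\begin{aligned}
\log\Delta_j(k)&\le6h-2\beta_j\gamma k_1^2+t\log(2\tau^n)-\gamma\,t(t-1)/20\\
&\le7h-2\beta_j\gamma(k_1^2+t^2)\le7h-\beta_j\gamma k^2 .
\end{aligned}
$$
This proves (10).

For $j=1$ and $k=N$, (10) and $\Delta_1(N)\ge1$ give $\beta_1\gamma N^2\le8h$. However, the choice of $K$ gives $\beta_1\gamma N^2\ge10(n+1)N\log\tau>8h$, a contradiction. ∎

The lower bound explains the rate. The drift stores an eigenvalue of order $\tau^{1/4}$ in a direction whose covariance is only of order $\gamma$. Because of the normalization, a very large state carries hardly more information than a state of unit size. The eigenvalue therefore needs order $\gamma^{-1}\log\tau$ steps to decay, and most of these steps multiply the state by a power of $\tau$. No disturbance acts during the burst.

A disturbance that scales with the state can also steer the burst. It can keep the weak direction weakly excited for order $\tau$ steps.

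**Theorem 6 (Bounded normalized residuals).** *For all $n\ge2$, $Q\succ0$ and $\kappa\in(0,1)$,*
$$2^{-22}\le\liminf_{\tau\to\infty}\frac{\log M_{\rm rel}(\tau)}{\kappa^2\tau}\le\limsup_{\tau\to\infty}\frac{\log M_{\rm rel}(\tau)}{\kappa^2\tau}\le\frac12 .$$

**Proof.** *Lower bound.* Apply Lemma 3 with $\chi=0$, and denote the resulting value of $b$ by $b_*$. Let $\vartheta=4/b_*=O(\gamma)$ and $N=\lfloor2^{-21}\kappa^2\tau\rfloor$. For $k_0\le k\le k_0+N$, write
$$E_k=\begin{bmatrix}a_k&-b_k\\-c_k&d_k\end{bmatrix},\qquad P_k=\begin{bmatrix}p_k&s_k\\s_k&q_k\end{bmatrix},$$
where $a_k$, $c_k$, $d_k$ and $s_k$ vanish at $k_0$. We prescribe the states by
$$x_k=\zeta_k(e_1+\theta_ke_2),\qquad \zeta_{k_0}=\kappa/2,\qquad \zeta_{k+1}=g_k\zeta_k,\qquad g_k=a_k-b_k\theta_k,$$
where $\theta_k\in\{-\vartheta,\vartheta\}$ is chosen so that $a_k\theta_k\le0$. The two entries of $\zeta_kL_k$ are
$$l_k=\frac{\zeta_k^2}{S_k}(p_k+\theta_ks_k),\qquad l_k'=\frac{\zeta_k^2}{S_k}(s_k+\theta_kq_k),$$
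and (2), (3) become
$$
\begin{aligned}
a_{k+1}&=\rho\bigl((1-l_k)a_k+l_kb_k\theta_k\bigr), & b_{k+1}&=\rho(b_k+g_kl_k'),\\
c_{k+1}&=\rho(c_k+g_k\theta_{k+1}l_k), & d_{k+1}&=\rho(d_k-g_k\theta_{k+1}l_k'),\\
s_{k+1}&=\rho^2\bigl((1-l_k)s_k-l_k\theta_kq_k\bigr).
\end{aligned}
$$
Since $a_{k+1}$ does not depend on $\theta_{k+1}$, the prescription is well defined. We show by induction that
$$|s_k|\le r_2\vartheta,\qquad |a_k|\le8,\qquad b_*/2\le b_k\le2b_* . \tag{12}$$

Assume (12) up to time $k<k_0+N$. Then $|\theta_ks_k|=O(\gamma^2)$ and $p_k\ge\gamma/2$. Thus $p_k+\theta_ks_k\ge0$ and
$$S_k\ge\zeta_k^2(1+p_k+2\theta_ks_k)\ge\zeta_k^2(p_k+\theta_ks_k).$$
Hence
$$0\le l_k\le1,\qquad |l_k'|\le2r_2\vartheta,\qquad |g_k|=|a_k|+b_k\vartheta\in[2,16].$$
The updates of $s_k$ and $a_k$ are contracted convex combinations, so they preserve the first two bounds in (12). Since $\kappa^2r_2\tau\le48^2b_*^2$, we also have
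$$\bigl|b_{k+1}-\rho^{\,k+1-k_0}b_*\bigr|\le32r_2\vartheta N\le128\cdot48^2\cdot2^{-21}\,b_*\le b_*/4 .$$
Together with $\rho^N\ge3/4$, this completes the induction.

It remains to check the disturbance. Since $l_k\le\sqrt{S_k}\,|e_1^{\mathsf T}L_k|$ and $p_{k_0}=O(\gamma)$, (6) gives
$$|c_k|\le16\vartheta\bigl(N\gamma+O(1)\bigr)\le64\cdot48\cdot2^{-21}\kappa+o(1)\le\kappa/2 .$$
Moreover, $|d_k|\le32r_2\vartheta^2N=O(1)$. Therefore
$$w_k=x_{k+1}-E_kx_k=\zeta_k\,(g_k\theta_{k+1}+c_k-d_k\theta_k)\,e_2$$
satisfies $\|w_k\|\le(\kappa/2+o(1))|\zeta_k|<\kappa\|x_k\|$. Also $\|w_{k_0-1}\|=\|x_{k_0}\|<\kappa$. The trajectory is thus admissible, and $\|x_{k_0+N}\|\ge2^N\kappa/2$. Since $\log2>1/2$, the lower bound follows.

*Upper bound.* We adapt the classical argument based on the mean square of the normalized prediction error (Ioannou and Sun, 1996). Let $y_k=x_k^{\mathsf T}P_kx_k/\sigma_k^2$, so that $S_k=\sigma_k^2(1+y_k)$. Then
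$$y_k\le\|P_kx_k\|/\sigma_k\le\sqrt{1+r_n}\,\sqrt{S_k}\,\|L_k\| .$$
By (6) with $v=e_1,\dots,e_n$, any $N$ consecutive values of $y_k$ sum to $O(N/\sqrt\tau+\sqrt\tau)$. Furthermore, $\sigma_{k+1}^2/\sigma_k^2\le(1+y_k)(J_k+\sigma_k^{-2})$, which gives
$$\log\sigma_{k+1}^2-\log\sigma_k^2\le y_k+J_k+\sigma_k^{-2}-1 .$$

Let $\beta=(1-\kappa^2)/2$, and note that $\sigma_0^2<1/\beta$. Suppose that $\sigma_{k_1-1}^2<1/\beta$ and $\sigma_k^2\ge1/\beta$ for $k_1\le k<k_1+N$. By (5), $\sigma_{k_1}^2=O(\tau)$. Summing the last inequality and using (5) again gives, for every $N\ge0$,
$$\log\sigma_{k_1+N}^2\le\kappa^2\tau+O(\sqrt\tau)-N\bigl(\beta-O(\tau^{-1/2})\bigr)\le\kappa^2\tau+O(\sqrt\tau).$$
Every time with $\sigma_k^2\ge1/\beta$ has the form $k_1+N$. Hence $\log M_{\rm rel}\le\kappa^2\tau/2+O(\sqrt\tau)$. ∎

The normalization is one of the features that distinguish the IPE from its predecessors (Lazar, 2026, Remark 7). The next result shows that it causes the superpolynomial growth in Theorem 5.

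**Proposition 7 (No normalization).** *If $\sigma_k^2$ is replaced by $1$ in (2), then $M_{\rm abs}(\tau)=O(\tau^{1+n/2})$.*

**Proof.** The bounds (4) and (5) still hold, and $P_k\succeq\gamma^2I$. Suppose that $\|x_{k_1-1}\|<1/\gamma$ and $\|x_k\|\ge1/\gamma$ for $k_1\le k<k_1+N$. By (5), $\|x_{k_1}\|=O(\tau)$. For $k$ in this interval, define
$$\pi_k=\frac{x_k^{\mathsf T}P_kx_k}{\gamma^2\|x_k\|^2},\qquad P_k'=\Bigl(P_k^{-1}+\frac{x_kx_k^{\mathsf T}}{\gamma^2\|x_k\|^2}\Bigr)^{-1}\succeq\frac{\gamma^2}2I .$$
Since $\gamma\|x_k\|\ge1$, we have $S_k\le2\gamma^2\pi_k\|x_k\|^2$ and $P_{k+1}\preceq P_k'+Q/\tau\preceq\Gamma P_k'$, where $\Gamma=1+2r_n/r_1$. Hence $\det P_{k+1}\le\Gamma^n\det P_k/(1+\pi_k)$, and (4) gives $\prod_k\pi_k\le\Gamma^{nN}\tau^n$. Using $\|x_{k+1}\|^2=J_kS_k$, the inequality $y\le e^{y-1}$ and (5), we obtain
$$\frac{\|x_{k_1+N}\|^2}{\|x_{k_1}\|^2}\le\tau^n\prod_k2\Gamma^n\gamma^2J_k\le\tau^n\exp\bigl(2\Gamma^n\gamma^2\kappa^2(\tau+N)-N\bigr)=O(\tau^n),$$
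uniformly in $N$, because $\gamma^2\tau=r_1$ and $\gamma\to0$. ∎

**Remark 8 (Relation with the ISS bound).** Along the bursts of Theorems 5 and 6, the covariance stays in the band (4) and the estimation error obeys (5). Thus these bursts occur without covariance windup. Since they are trajectories of the loop, no sharper analysis of the estimator can give a closed-loop bound that is polynomial in $\tau$. Neither can another fixed choice of $Q$.

**Remark 9 (Scope).** The results are asymptotic and concern adversarial disturbances, and the constants are not optimized. They make no prediction about simulations with random noise. Proposition 7 concerns bounded disturbances only. Without normalization, (5) is no longer guaranteed for residuals that grow with the state.

### 3.1. Input constraints and adaptive GeKo predictive control

The controller of Lazar (2026, Eq. (18)) restricts the input to a box. Take the horizon one, the identity state weight, zero input weights, a zero reference and the box $[-U,U]^n$, in the original coordinates. We consider two predictors.

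The first is (2), for which $u_k$ is the componentwise saturation of $-\hat A_kx_k$.

The second is the GeKo predictor with the regressor $\varphi=\Psi_x(x)\otimes\Psi_u(u)$, where
$$\Psi_x(x)=\operatorname{col}(1,\sqrt2\,x),\qquad \Psi_u(u)=\operatorname{col}(1,\varepsilon u),\qquad \varepsilon>0 .$$
This predictor is exact for (1) without disturbances, and we take the exact operator as the prior mean. The prior covariance is block diagonal, equal to $Q$ on the entries $\sqrt2\,x$ of $\varphi$ and to $\varepsilon I$ on the others. The IPE uses the normalization $1+\|\varphi\|^2$ and adapts all coefficients, including the offset, the input matrix and the bilinear terms.

**Corollary 10 (Divergence).** *Let $n\ge2$, $A=2I$, $\kappa\in(0,1)$ and $U\ge2\kappa$. The static controller keeps $\|x_k\|\le\kappa$ whenever $\|w_k\|\le\kappa$ for all $k$. If $\tau$ is large enough, depending also on $U$, then some such disturbance gives $\|x_k\|\to\infty$ with the predictor (2). The same holds with the GeKo predictor if $\varepsilon$ is small enough, depending on $\tau$.*

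**Proof.** The static law $u_k=-2x_k$ gives $x_{k+1}=w_k$ and stays in the box.

For the predictor (2), use the disturbance from the lower bound of Theorem 5. Before time $k_0$, Lemma 3 gives $\|(E_k-2I)x_k\|\le7\kappa/4<U$, so the constraint is inactive. At time $k_0$, the unconstrained input is $(\lambda_0-2)\kappa v/2$, where $\lambda_0\to\infty$ as $\tau\to\infty$. Choose a coordinate $i$ with $|v_i|\ge n^{-1/2}$. This component of the input saturates with the sign of $v_i$, so that
$$|x_{k_0+1,i}|=\kappa|v_i|+U>U .$$
From then on $w_k=0$, and every admissible input gives $|x_{k+1,i}|-U\ge2(|x_{k,i}|-U)$. Hence the state diverges.

For the GeKo predictor, let $\mathcal E_k$ be the operator error. The predicted state is $Ax_k+u-\mathcal E_k\varphi/\sqrt2$, and the recursion for the state, $\mathcal E_k$ and the covariance is defined also at $\varepsilon=0$. At that value the normalization equals $2(1+\|x_k\|^2)$, and only the coefficients of $\sqrt2\,x$ are updated. The factors $\sqrt2$ cancel, and the recursion is the one for the predictor (2).

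Near $\varepsilon=0$, the cost is a strictly convex quadratic in $u$, so its minimizer over the box is continuous in its coefficients. For the fixed disturbance above, the trajectory up to time $k_0+1$ is therefore continuous at $\varepsilon=0$. The strict inequality $|x_{k_0+1,i}|>U$ persists for small $\varepsilon>0$, and divergence follows as before. ∎

The lower bounds of Theorems 5 and 6 use finitely many steps and satisfy the disturbance constraints strictly. By the same continuity argument, they also hold for this GeKo controller when the box is large enough and $\varepsilon$ is small enough, both depending on $\tau$. We do not claim the upper bounds for it.

## 4. Conclusions

We have determined how far the ISS property of the invariant-prior estimator carries over to the state, for deadbeat control of fully actuated linear plants of fixed dimension $n\ge2$ with a known input matrix and an exact prior mean. For long memory the unconstrained loop is bounded. Its worst-case peak is $\exp(\Theta(\sqrt\tau\log^2\tau))$ for bounded disturbances and $\exp(\Theta(\kappa^2\tau))$ for normalized residuals bounded by $\kappa<1$. With input constraints, boundedness itself can fail. A robust stability theory for this controller must therefore limit the memory relative to the disturbance level, restrict the plant or the disturbances, or modify the algorithm. The exact leading constants, the scalar case and the order of the peak when the input matrix is estimated under a fixed prior are not settled here.
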